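# The critical dimension for the Stein effect in locally asymptotically mixed normal experiments under asymmetric loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every $d$ we construct a continuous loss with convex sublevel sets, equal to squared error near zero and constant outside a compact set, under which the usual estimator of a $d$-dimensional normal mean is admissible and uniquely minimax. For $d\ge3$ such a loss must be asymmetric. The construction rests on a criterion for locally asymptotically mixed normal experiments. It covers information-normalized losses whose Gaussian average has a unique, well-separated minimum and grows from it like a sum of even powers. The loss and the information determine an effective dimension $d_*$. If $d_*\le2$ and a moment condition holds, the locally asymptotically minimax estimator is asymptotically unique. If $d_*>2$ and a generic condition on the loss holds, a randomized estimator improves on it at every local parameter.

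## 1. Introduction

Asymptotic minimax theory makes two assertions: (i) the local maximum risk of every estimator is at least a certain constant, and (ii) essentially one estimator attains that constant. It is the second assertion that singles out maximum likelihood and shows that superefficiency has a price. Hájek [10] proved both for a real parameter under local asymptotic normality (LAN). The bound extends to every dimension and to locally asymptotically mixed normal (LAMN) experiments; see Jeganathan [12], Basawa and Scott [1], and Le Cam and Yang [13]. Uniqueness does not extend in the same way. Stein [17] and James and Stein [11] showed that under squared error the usual estimator of a normal mean is inadmissible exactly when $d\ge3$.

This threshold is usually regarded as independent of the loss. Brown [5] and Brown and Fox [8] established it for broad classes of location problems under regularity and nondegeneracy conditions, and Brown [6] related it to the recurrence of diffusions. Other thresholds arise when only some coordinates are estimated (Berger [2]), when the loss has weights depending on the parameter (Brown [7]), and in prediction for heavy-tailed models (Takanashi and McAlinn [19]). Brown and Hwang [9] showed that no single estimator improves on the usual one for all monotone spherical losses at once. We know of no earlier example in which the Stein effect is absent for a normal mean in dimension three or more, under one bowl-shaped loss that penalizes errors in every direction.

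For a real parameter, asymmetric losses have been studied by Rojo [16] and Takagi [18], among others. Bhattacharya and Basu [3] considered (i) and (ii) in LAMN experiments for losses that are monotone on each side of zero but need not be symmetric or convex. We use the multivariate version of this class. A loss $l\ge0$ is called *bowl-shaped* if $l(0)=0$ and all sets $\{l\le s\}$ are convex. Symmetry is not required.

In the present work we show that this class has no universal critical dimension.

* For every $d$ there is a bounded continuous bowl-shaped loss, equal to $|x|^2$ near zero and constant outside a compact set, under which $X\sim N(h,I_d)$ is admissible for $h$. Under this loss, normalized by the information, Hájek's uniqueness theorem holds in every $d$-dimensional LAN model (Corollary 3.1).
* Suppose the Gaussian average of a loss grows like $\sum_it_i^{2k_i}$ from a unique, well-separated minimum. Under LAN the relevant quantity is $d_*=\sum_i1/k_i$. Under LAMN, $d_*$ also depends on the law of the information. Uniqueness holds for $d_*\le2$ under the moment condition A5 below, and fails for $d_*>2$ under the generic condition A4 (Theorem 3.1).
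* Bowl-shaped losses produce exactly those exponents for which $\min_ik_i=1$. Symmetric or convex ones produce only $k_1=\dots=k_d=1$ (Theorem 3.2).

Section 2 gives the notation and assumptions. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

## 2. Preliminaries

Let $\Theta\subset\mathbb R^d$ be open. Write $G$ for a standard normal vector and $\phi$ for the standard normal density. The letters $c,C$ denote positive constants that may change from line to line.

We assume that $\{P_{\theta,n}\}$ is LAMN at $\theta_0$. That is, there are invertible matrices $\delta_n\to0$ and statistics $Z_n,W_n$ such that, under $P_{\theta_0,n}$ and whenever $h_n\to h$,

$$
\log\frac{dP_{\theta_0+\delta_nh_n,n}}{dP_{\theta_0,n}}-h\cdot Z_n+\tfrac12h\cdot W_nh\to0,\qquad (Z_n,W_n)\Rightarrow(W^{1/2}G,W).\tag{2.1}
$$

Here $W_n$ and $W$ are positive definite and $W$ is independent of $G$. LAN is the case of constant $W$.

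Put $X_n=W_n^{-1}Z_n$ and $A=W^{-1/2}$. By Le Cam's third lemma, under $\theta_0+\delta_nh_n$ the pair $(X_n,W_n^{-1/2})$ converges in law to $(X,A)$, where

$$
X=h+AG.\tag{2.2}
$$

The observation of $(X,A)$ is the limit experiment.

**Example 2.1** (Independent observations). An i.i.d. model that is differentiable in quadratic mean, with nonsingular Fisher information $I(\theta_0)$, satisfies (2.1) with $W=I(\theta_0)$.

**Example 2.2** (A Galton–Watson tree). Observe all family sizes in the first $n$ generations. Let the offspring law have unknown positive probabilities on $\{2,\dots,d+2\}$. Then $W$ is the multinomial information matrix multiplied by the martingale limit of the process (cf. [1]). This limit has all negative moments [15, Theorem 1(b)].

The loss of an estimator $S$ of $h$ is $l(W^{1/2}(S-h))$. Put $\rho(t)=\rho_l(t)=E\,l(t+G)$. The following assumptions will be used.

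**A1.** $l$ is continuous and $0\le l(x)\le Ce^{C|x|}$.

**A2.** $\rho$ has a unique minimizer $\beta$, and $l(\infty):=\liminf_{|x|\to\infty}l(x)>\rho_0:=\rho(\beta)$.

**A3.** There are a basis $v_1,\dots,v_d$ and positive integers $k_1,\dots,k_d$ such that $r(t):=\rho(\beta+t)-\rho_0$ satisfies, near zero,
$$c\sum_i(v_i\cdot t)^{2k_i}\le r(t)\le C\sum_i(v_i\cdot t)^{2k_i}.$$

We call $(k_1,\dots,k_d)$ the *type* of $l$ and put $k=\max_ik_i$. In the coordinates $v_i\cdot t$, give the monomial with exponent $\gamma$ the *weight* $\sum_i\gamma_i/(2k_i)$. Let $Q$ be the part of weight one in the Taylor series of $r$.

**A4.** $\nabla Q(i\xi)\ne0$ for every $\xi\in\mathbb R^d\setminus\{0\}$.

**A5.** $E\|W^{-1}\|^k<\infty$.

Let $V_m$ be the smallest linear subspace that almost surely contains $Av_i$ for all $i$ with $k_i\le m$. Thus $V_0=\{0\}$ and $V_k=\mathbb R^d$. The *effective dimension* is

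$$
d_*=\sum_{m=1}^k\frac{\dim V_m-\dim V_{m-1}}m.\tag{2.3}
$$

If $W$ is a random scalar times a fixed matrix, as in both examples, then $d_*=\sum_i1/k_i$.

We record three consequences of these definitions.

**1.** The function $r$ is entire, and

$$
r(t+i\zeta)=e^{|\zeta|^2/2}\int\{l(\beta+t+z)-\rho_0\}e^{i\zeta\cdot z}\phi(z)\,dz.\tag{2.4}
$$

Define $B_\varepsilon$ by $v_i\cdot B_\varepsilon t=\varepsilon^{1/(2k_i)}v_i\cdot t$, and put $r_\varepsilon(z)=\varepsilon^{-1}r(B_\varepsilon z)$. By A3, $r_\varepsilon(t)$ stays bounded as $\varepsilon\to0$. Hence $r$ has no monomials of weight less than one, and $Q$ is comparable to $\sum_i(v_i\cdot t)^{2k_i}$ on $\mathbb R^d$. Taylor's formula and Cauchy's estimates give $\kappa>0$ such that, for $\varepsilon\le1$ and $z\in\mathbb C^d$,

$$
|r_\varepsilon(z)-Q(z)|+|\nabla r_\varepsilon(z)-\nabla Q(z)|\le C\varepsilon^\kappa(1+|z|)^{2k+1}e^{C\varepsilon^{1/k}|z|^2}.\tag{2.5}
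$$

**2.** Choose an orthonormal basis $f_1,\dots,f_d$ and integers $n_j$ with $f_j\in V_{n_j}\cap V_{n_j-1}^\perp$. Put
$$D_\varepsilon f_j=\varepsilon^{1/(2n_j)}f_j,\qquad \lambda=d_*/2,\qquad M_\varepsilon=B_\varepsilon^{-1}AD_\varepsilon .$$
Then $\det D_\varepsilon=\varepsilon^\lambda$ and
$$v_i\cdot M_\varepsilon f_j=\varepsilon^{1/(2n_j)-1/(2k_i)}\,Av_i\cdot f_j,$$
which vanishes if $n_j>k_i$. Let $M_0$ retain only the entries with $n_j=k_i$. After decreasing $\kappa$, we have

$$
\|M_\varepsilon\|\le C\|A\|,\qquad\|M_\varepsilon-M_0\|\le C\varepsilon^\kappa\|A\|.\tag{2.6}
$$

Moreover,

$$
P(M_0\xi\ne0)>0\quad\text{for every }\xi\ne0.\tag{2.7}
$$

Indeed, if $M_0\xi=0$ almost surely, the component of $\xi$ in $V_m\cap V_{m-1}^\perp$ is almost surely orthogonal to all $Av_i$ with $k_i\le m$. It is therefore zero.

**3.** A4 holds whenever the exponents $k_i>1$ are all equal. In that case, completing the square gives $Q=q_1(t'+b(t''))+q_2(t'')$, where $t'$ collects the coordinates with $k_i=1$, and $q_1,q_2$ are positive definite forms of degrees $2$ and $2k$. If $\nabla Q(i\xi)=0$, Euler's identity for $q_2$ gives $\xi''=0$, and then $\xi'=0$.

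For any type, A4 is an open condition on $Q$. It is also generic: it holds when zero is the only complex critical point, which is a Zariski open condition satisfied by $\sum_i(v_i\cdot t)^{2k_i}$.

As in [3], estimators may be randomized. In the limit experiment we write
$$S=X+A(\beta+t),$$
where $t$ has a conditional law on $\mathbb R^d\cup\{\infty\}$ given $(X,A)$. The risk is $R(h,S)=E_h\,l(\beta+t+G)$. The estimator $S^0=X+A\beta$ has constant risk $\rho_0$.

For a sequence $T_n$, put
$$R_{n,b}(h)=E_{\theta_0+\delta_nh}\min\big\{b,\ l\big(W_n^{1/2}[\delta_n^{-1}(T_n-\theta_0)-h]\big)\big\}.$$
The sequence is *locally asymptotically minimax* if $\limsup_n\sup_{|h|\le a}R_{n,b}(h)\le\rho_0$ for all $a,b<\infty$.

## 3. Main results

The first lemma uses Blyth's method [4]. The two-step argument for $d_*=2$ is familiar from test-function proofs of Liouville theorems [14].

**Lemma 3.1.** *Under A1–A3, the minimax risk in (2.2) is $\rho_0$. If also A5 holds and $d_*\le2$, every minimax estimator equals $S^0$ almost surely.*

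*Proof.* Give $h$ the prior $N(0,D_\varepsilon^{-2})$, and denote the joint law by $P_\varepsilon$. Put
$$\Gamma=D_\varepsilon A,\qquad U=(I+\Gamma\Gamma^\top)^{-1/2}D_\varepsilon X,\qquad N=\Gamma^\top(I+\Gamma\Gamma^\top)^{-1/2}.$$
Then $U$ is standard normal and independent of $A$. Given $(X,A)$, the vector $G$ is normal with mean $NU$ and covariance $I-NN^\top$.

Let $E'$ denote integration over a further standard normal vector $G'$. Since $\|N\|<1$, the function $E'\phi(z-iNG')$ is the centered normal density with covariance $I-NN^\top$. By (2.4), the posterior risk of the shift $t$, less $\rho_0$, is
$$H(t)=E'\,r\big(t+N(U+iG')\big),\qquad H(\infty)=l(\infty)-\rho_0.$$

Set
$$Y=(1+\|A\|)^{2k}(1+|U|)^{2k},\qquad s=\varepsilon Y,\qquad J(t)=\min\{1,Q(t)\},\qquad J(\infty)=1.$$
We claim that there is $s_0>0$ such that, for $s\le s_0$ and all $t$,

$$
H(t)-H(0)\ge cJ(t)-Cs\min\{1,(J(t)/s)^{1/(2k)}\}.\tag{3.1}
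$$

For $p\ge s$, (2.6) shows that $\zeta_p=B_p^{-1}N(U+iG')$ satisfies
$$|\zeta_p|\le C(s/p)^{1/(2k)}(1+|G'|).$$
Also,
$$H(t)=p\,E'r_p(B_p^{-1}t+\zeta_p).$$
The bound (2.5) can be integrated here if $p\le p_0$, where $p_0<1$ is small. Taking $p=s$ gives $|H(0)|\le Cs$. We now fix a large $K$ and distinguish three cases.

*Case 1: $Ks\le Q(t)\le p_0$.* Take $p=Q(t)$, so that $Q(B_p^{-1}t)=1$. Then
$$H(t)/p=1+O(K^{-1/(2k)})+O(p_0^\kappa).$$
For $K$ large and $p_0$ small, $H(t)-H(0)\ge Q(t)/2$. From now on we require $s_0\le p_0/K$.

*Case 2: $Q(t)<Ks$.* Take $p=s$ and use the gradient bound in (2.5). This gives
$$|H(t)-H(0)|\le Cs|B_s^{-1}t|\le Cs(Q(t)/s)^{1/(2k)}.$$
The last expression also bounds $Q(t)$, so (3.1) holds.

*Case 3: $Q(t)>p_0$ or $t=\infty$.* By A2, monotone convergence and compactness, there are $b,c>0$ such that
$$E\min\{b,l(\beta+t+G)\}\ge\rho_0+2c$$
for all these $t$. Since $\|N\|(1+|U|)\le Cs^{1/(2k)}$, the posterior law of $G$ tends to the standard normal law in total variation, uniformly as $s\to0$. Hence $H(t)-H(0)\ge c$ if $s_0$ is small. This proves (3.1).

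On $\{s>s_0\}$ we use only $l\ge0$, which gives
$$H(t)-H(0)\ge-E_\varepsilon[l(\beta+G)\mid X,A].$$
We have $E_\varepsilon H(0)=0$, and $s\to0$ in probability. Thus $E_\varepsilon H(t)\ge-o(1)$ for every estimator, which proves the first assertion.

Now assume A5 and $\lambda\le1$, and let $S$ be minimax. Then $E_\varepsilon H(t)\le0$, so

$$
cE_\varepsilon[J(t);s\le s_0]\le C\varepsilon E_\varepsilon\big[Y\min\{1,(J(t)/\varepsilon)^{1/(2k)}\}\big]+E_\varepsilon[l(\beta+G);s>s_0].\tag{3.2}
$$

The law of $(Y,A)$ does not depend on $\varepsilon$, and $EY<\infty$ by A5. By the conditional Cauchy–Schwarz inequality and dominated convergence, the last term of (3.2) is at most
$$C\varepsilon\,E\Big[\big(E[Y^2;Y>s_0/\varepsilon\mid A]\big)^{1/2}\Big]=o(\varepsilon).$$

Given $A$, the density of $X$ under $P_\varepsilon$ is $(2\pi)^{-d/2}\varepsilon^\lambda m_\varepsilon(x,A)$, where
$$m_\varepsilon(x,A)=E'e^{-|D_\varepsilon(x-AG')|^2/2}\le1.$$
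For fixed $(x,A)$ we have $m_\varepsilon\to1$ and $s\to0$. Let $\bar J(x,A)$ be the mean of $J(t)$ given $(x,A)$. Divide (3.2) by $\varepsilon^\lambda$ and apply Fatou's lemma:

$$
E\int\bar J(x,A)\,dx\le C\liminf_{\varepsilon\to0}\varepsilon^{1-\lambda}\Big(E_\varepsilon\big[Y\min\{1,(J(t)/\varepsilon)^{1/(2k)}\}\big]+o(1)\Big).\tag{3.3}
$$

If $\lambda<1$, the right side is zero. If $\lambda=1$, it is finite, and for $a,b>0$ Markov's inequality gives
$$P_\varepsilon(J(t)>a\varepsilon)\le C\varepsilon b^d+\frac Ca\,E\int_{|x|>b}\bar J(x,A)\,dx.$$
Let $\varepsilon\to0$ and then $b\to\infty$. It follows that $J(t)/\varepsilon\to0$ in probability. Since $Y$ has a fixed integrable law, the right side of (3.3) is again zero. Hence $t=0$ almost surely under every $h$. □

For the converse we use the fact that the risk is linear in the randomization probabilities. This allows a Littlewood–Paley construction.

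**Lemma 3.2.** *Under A1–A4, if $d_*>2$, there is an estimator $S$ with $R(h,S)<\rho_0$ for every $h$. Its shift $t$ takes values in a bounded countable set, with probabilities that are continuous and uniformly summable functions of $(X,A)$.*

*Proof.* By A4 and (2.7),

$$
P\big(\nabla Q(iM_0\xi)\ne0\big)>0\quad\text{for every }\xi\ne0.\tag{3.4}
$$

We shall use only A1, (2.4)–(2.6), (3.4) and $\lambda>1$.

Write $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$ and $g_\varepsilon(x)=\varepsilon^\lambda g(D_\varepsilon x)$. Choose $\hat\chi$ smooth, real, even, compactly supported and equal to one on the unit ball. Put $f=\chi-\chi_{1/2}$. Then $\hat f$ has compact support not containing zero.

Choose also a probability density $w\ge c(1+|x|)^{-d-1}$ with $\hat w$ supported in the unit ball. Such a density is obtained by convolving any density having that spectral support with a multiple of $(1+|x|)^{-d-1}$.

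By (3.4) and compactness, there is a continuous cutoff $0\le\eta(A)\le1$, vanishing for large $\|A\|$, such that the polynomial
$$\Psi(\xi)=E\big[\eta(A)|\nabla Q(iM_0\xi)|^2\big]$$
is positive on the support of $\hat f$. For $a=1,\dots,d$, define $g^a(\cdot,A)$ by
$$\hat g^a(\xi,A)=-\overline{\partial_aQ(iM_0\xi)}\;\hat f(\xi)/\Psi(\xi).$$
These are real Schwartz functions, with uniform bounds on the support of $\eta$. Thus $|g^a|\le C_0w$ there, and

$$
\sum_aE\big[\eta(A)\,\partial_aQ(iM_0\xi)\,\hat g^a(\xi,A)\big]=-\hat f(\xi).\tag{3.5}
$$

Suppose the shift $t$ replaces the shift $0$ with probability $g(D_\varepsilon X)$. Conditionally on $A$, the risk at $h$ changes by
$$\int\{l(\beta+t+z)-l(\beta+z)\}\phi(z)\,g(y+D_\varepsilon Az)\,dz,\qquad y=D_\varepsilon h.$$
Take $t=\pm\tau B_\varepsilon e_a$, where $e_a$ is a coordinate vector and $\tau=\varepsilon^{(\lambda-1)/2}$. By (2.4), the Fourier transform of this function of $y$ is $\hat g(\xi)$ multiplied by

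$$
\begin{aligned}
&\varepsilon e^{-|AD_\varepsilon\xi|^2/2}\{r_\varepsilon(\pm\tau e_a+iM_\varepsilon\xi)-r_\varepsilon(iM_\varepsilon\xi)\}\\
&\qquad=\pm\varepsilon\tau\{\partial_aQ(iM_0\xi)+O(\tau+\varepsilon^\kappa)\}.
\end{aligned}\tag{3.6}
$$

Here we have taken $\kappa\le1/k$. By (2.5), (2.6) and Cauchy's estimates, the error bound holds with all $\xi$-derivatives on compact sets, uniformly on the support of $\eta$. After multiplication by a fixed smooth cutoff, the error therefore has an inverse Fourier transform of $L^1$ norm $O(\tau+\varepsilon^\kappa)$.

Use these $2d$ shifts with the respective probabilities
$$\tfrac12\tau\,\eta(A)\{C_0w(D_\varepsilon X)\pm g^a(D_\varepsilon X,A)\}.$$
The leading terms involving $w$ cancel between the two signs. Since $\varepsilon\tau^2=\varepsilon^\lambda$, (3.5) and (3.6) show that the total change in risk is $-f_\varepsilon(h)$ plus a function whose $L^1$ and supremum norms are $O(\tau+\varepsilon^\kappa)$.

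Do this simultaneously for $\varepsilon=2^{-j}\varepsilon_0$, $j\ge0$. Because $\lambda>1$, the corresponding values of $\tau$ are summable. The functions $f_\varepsilon$ telescope to $\chi_{\varepsilon_0}$. For small $\varepsilon_0$, the probabilities therefore sum to at most $1/2$, and the change in risk is
$$-\chi_{\varepsilon_0}+u,\qquad u\text{ bounded},\quad\|u\|_1\le\tfrac12.$$

Finally, convolve all the probabilities, as functions of $X$, with
$$\mu=w_{\varepsilon_0}+|u|*w_{\varepsilon_0}+|u|*|u|*w_{\varepsilon_0}+\cdots.$$
This function is nonnegative and has integral at most two, so the result is again a randomized estimator. We have $\chi_{\varepsilon_0}*\mu=\mu$ by the choice of Fourier supports. Translation invariance now gives
$$R(\cdot,S)-\rho_0=(-\chi_{\varepsilon_0}+u)*\mu\le-\mu+|u|*\mu=-w_{\varepsilon_0}<0.\qquad\square$$

**Theorem 3.1.** *Suppose that (2.1) and A1–A3 hold.*

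*(a) If $d_*\le2$ and A5 holds, then $S^0$ is admissible and is the only minimax estimator in the limit experiment. Every locally asymptotically minimax sequence satisfies*

$$
\delta_n^{-1}(T_n-\theta_0)-W_n^{-1}Z_n-W_n^{-1/2}\beta\to0\quad\text{in }P_{\theta_0,n}\text{-probability}.\tag{3.7}
$$

*(b) If $d_*>2$ and A4 holds, then $S^0$ is inadmissible. There is a randomized locally asymptotically minimax sequence with $\sup_b\lim_nR_{n,b}(h)<\rho_0$ for every $h$.*

*Proof.* The statements about the limit experiment follow from Lemmas 3.1 and 3.2.

For (a), put $t_n=W_n^{1/2}\{\delta_n^{-1}(T_n-\theta_0)-X_n\}-\beta$, regarded as an element of the one-point compactification of $\mathbb R^d$. Every subsequence has a further subsequence along which $(t_n,Z_n,W_n)$ converges in law under $\theta_0$. By Le Cam's third lemma it also converges under each $h$, and the conditional law of the limit $t$ given $(X,A)$ does not depend on $h$.

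This conditional law defines an estimator $S$. The loss is lower semicontinuous on the compactification, so $R(h,S)\le\rho_0$ for all $h$. Lemma 3.1 gives $t=0$, which proves (3.7).

For (b), apply the rule $S$ of Lemma 3.2 to $(X_n,W_n^{-1/2})$, obtaining $S_n$, and put $T_n=\theta_0+\delta_nS_n$. After averaging over the randomization, the truncated loss is a bounded continuous function of $(X_n,W_n,h)$. Hence $R_{n,b}$ converges, uniformly on compact sets, to the truncated risk of $S$. □

It remains to determine the types of bowl-shaped losses. For a polynomial $p$, let $p^\sharp$ be obtained by replacing each monomial $x^\gamma$ by the Hermite polynomial $\mathrm{He}_\gamma(x)$. Then

$$
E[p^\sharp(G)e^{\theta\cdot G}]=e^{|\theta|^2/2}p(\theta),\qquad p(\nabla)\rho_l(0)=E[p^\sharp(G)l(G)].\tag{3.8}
$$

Let $d\ge2$ and write $x=(x_1,y)$. Let $\mathcal P$ be the compact set of nonnegative polynomials in $y$ alone that have degree less than $2k$, vanish at zero, and have coefficient vector of norm one. Asymmetry enters through the next lemma.

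**Lemma 3.3.** *There are compact convex sets $K_1,\dots,K_\nu$ in $\mathbb R^d$, with $0\in\operatorname{int}K_1$ and $K_j\subset\operatorname{int}K_{j+1}$, such that*
$$\max_jE[p^\sharp(G);G\in K_j]>0\qquad\text{for every }p\in\mathcal P.$$

*Proof.* We first work in $\mathbb R^{d-1}$. Let $p_m$ be the homogeneous part of degree $m$ of $p\in\mathcal P$. Since $p$ has a minimum at zero, $p_0=p_1=0$. For a unit vector $e$, (3.8) gives
$$E[p^\sharp(G)\mid e\cdot G=s]=\sum_{m\ge2}p_m(e)\mathrm{He}_m(s).$$
Two integrations by parts yield

$$
E[p^\sharp(G)(a-e\cdot G)_+]=\phi(a)\sum_{m\ge2}p_m(e)\mathrm{He}_{m-2}(a).\tag{3.9}
$$

The highest nonzero $p_m$ is positive on a nonempty open set of directions. For each such direction, the sum in (3.9) exceeds a positive constant for all large $a$.

Let $e^{(j)}$ run through a countable dense set of directions, visiting each infinitely often. Put $a_1=1$ and define recursively
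$$g_j(y)=(a_j-e^{(j)}\cdot y)_+\mathbf 1\{|y|\le b_j\},\qquad a_{j+1}=b_j+1.$$
Here $b_j>a_j$ is chosen so large that the truncation changes (3.9) by at most $\phi(a_j)/j$, uniformly on $\mathcal P$. Each $p\in\mathcal P$ then has $E[p^\sharp(G)g_j(G)]>0$ for some $j$. By compactness there are $\nu$ and $c>0$ such that
$$\max_{j\le\nu}E[p^\sharp(G)g_j(G)]\ge c\qquad\text{on }\mathcal P.$$

Now define the truncated wedges
$$K_j=\{(x_1,y):|y|\le b_j,\ |x_1|\le\eta_j(a_j-e^{(j)}\cdot y)\}.$$
They are compact and convex, and contain zero in their interiors. As $\eta_j\to0$,
$$\frac{\sqrt{2\pi}}{2\eta_j}E[p^\sharp(G);G\in K_j]\to E[p^\sharp(G)g_j(G)]$$
uniformly on $\mathcal P$. On $|y|\le b_j$ we have $a_{j+1}-e^{(j+1)}\cdot y\ge1$. Choosing $\eta_\nu,\eta_{\nu-1},\dots,\eta_1$ successively small enough gives both the inclusions and the required inequality. □

**Theorem 3.2.** *(a) Let $k_1,\dots,k_d$ be positive integers with $\min_ik_i=1$. There is a bowl-shaped loss of this type satisfying A1–A4, with $\beta=0$ and $v_i=e_i$, which equals $|x|^2$ near zero and is constant outside a compact set.*

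*(b) If a bowl-shaped loss satisfies A1 and A2, then $\nabla^2\rho(\beta)\ne0$. Thus any type it has must satisfy $\min_ik_i=1$.*

*(c) If the loss in (b) is also symmetric or convex, then $\nabla^2\rho(\beta)$ is positive definite. In this case A3 and A4 hold and $d_*=d$.*

*Proof.* (a) For $d=1$ take $\min(x^2,1)$. Otherwise assume $k_1=1$, and take the sets of Lemma 3.3.

*Step 1: a convex cone of bowl-shaped losses.* Put
$$u_0(x)=\min\{|x|^2/\sigma^2,1\},\qquad u_j(x)=\min\{\operatorname{dist}(x,K_j)/\sigma,1\}.$$
Choose $\sigma$ so small that $u_{j+1}>0$ implies $u_j=1$, and that

$$
\min_{1\le j\le\nu}E[p^\sharp(G)u_j(G)]<0\qquad\text{for every }p\in\mathcal P.\tag{3.10}
$$

This is possible by Lemma 3.3, compactness, and $Ep^\sharp(G)=0$.

Choose $b$ such that all $u_j$ equal one outside the ball of radius $b$. Let $\mathcal L$ consist of the functions
$$\sum_{j=0}^\nu c_ju_j+g,\qquad c_j\ge0,$$
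where $g$ is convex, nonnegative, of at most exponential growth, and zero on that ball. This is a convex cone. Each term begins to increase only where all preceding terms have reached their maxima. A sublevel set of the sum is therefore a sublevel set of one of its terms. Hence every member of $\mathcal L$ is bowl-shaped.

*Step 2: the low-order derivatives can be prescribed.* Let $\mathcal I$ be the set of nonzero multi-indices of weight less than one, and put
$$\mathcal D(l)=\big(\partial^\gamma\rho_l(0)\big)_{\gamma\in\mathcal I}.$$
We claim that $\mathcal D(\mathcal L)=\mathbb R^{\mathcal I}$. Otherwise this convex cone lies in a half-space. By (3.8), there is then a nonzero $p=\sum_{\gamma\in\mathcal I}c_\gamma x^\gamma$ with
$$E[p^\sharp(G)l(G)]\ge0\qquad\text{for all }l\in\mathcal L.$$

Apply this to $(e^{\theta\cdot x}-e^{b|\theta|})_+\in\mathcal L$. Formula (3.8) gives
$$p(\theta)\ge-Ce^{b|\theta|-|\theta|^2/2}.$$
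Since $k_1=1$, the polynomial $p$ is affine in $\theta_1$. Letting $\theta_1\to\pm\infty$ shows that $p$ does not depend on $\theta_1$ and is nonnegative everywhere. A positive multiple of $p$ thus belongs to $\mathcal P$, contradicting (3.10).

We can therefore fix $l_\gamma^\pm\in\mathcal L$ whose images under $\mathcal D$ are plus and minus the coordinate vectors. For $a\in\mathbb R^{\mathcal I}$ put
$$\ell_a=\sum_\gamma\{(a_\gamma)_+\,l_\gamma^++(-a_\gamma)_+\,l_\gamma^-\}.$$
Then $\ell_a\in\mathcal L$ and $\mathcal D(\ell_a)=a$.

*Step 3: a global minimum of the required type.* For large $T$, let
$$g_T(x)=e^{-T^2/2}\sum_i(2k_i)!\,T^{-2k_i}(\cosh Tx_i-\cosh Tb)_+\in\mathcal L.$$
Replacing the positive parts by $\cosh Tx_i$ changes this function by $O(e^{Tb-T^2/2})$, uniformly in $x$. Also,
$$E\cosh T(t_i+G_i)=e^{T^2/2}\cosh Tt_i.$$
Hence $a=-\mathcal D(g_T+T^{-2}u_0)$ is $O(T^{-2})$.

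Put $l_T=g_T+T^{-2}u_0+\ell_a$. Then $\mathcal D(l_T)=0$ and $\rho_{l_T}=F_T+\psi_T$, where
$$F_T(t)=\sum_i(2k_i)!\sum_{m\ge k_i}\frac{T^{2m-2k_i}t_i^{2m}}{(2m)!}\ \ge\ Q_0(t):=\sum_it_i^{2k_i}.$$
The remainder satisfies $\psi_T\ge-CT^{-2}$ everywhere, because $u_0$, $\ell_a$ and the omitted terms of the series are nonnegative. Its $C^{2k}$ norm on the unit ball is $O(T^{-2})$, and its derivatives at zero with indices in $\mathcal I$ vanish.

On the unit ball, $|t|^{2k}$ and every monomial of weight at least one are bounded by $CQ_0(t)$. Taylor's formula therefore gives

$$
|\psi_T(t)-\psi_T(0)|\le CT^{-2}Q_0(t),\qquad|t|\le1.\tag{3.11}
$$

For $|t|\ge1$ we have $\rho_{l_T}(t)\ge c-CT^{-2}$, whereas $\rho_{l_T}(0)=O(T^{-2})$. So for large $T$, zero is the unique minimizer and A3 holds. The coefficients of $Q-Q_0$ are $O(T^{-2})$, so A4 holds as well. Fix such a $T$.

*Step 4: truncation.* The maps
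$$a\mapsto a-\mathcal D\big(\min\{l_T+\ell_a,L\}\big)$$
are continuous on the closed unit ball of $\mathbb R^{\mathcal I}$, and tend uniformly to zero as $L\to\infty$. By Brouwer's theorem they have fixed points $a_L\to0$. Hence the bowl-shaped loss $l=\min\{l_T+\ell_{a_L},L\}$ satisfies $\mathcal D(l)=0$.

As $L\to\infty$, $\rho_l\to\rho_{l_T}$ in $C^{2k}$ on the unit ball. Thus (3.11), A3 and A4 persist. Moreover $l\ge\min\{l_T,L\}$, and $l_T$ tends to infinity at infinity. Monotone convergence and compactness give $\inf_{|t|\ge1}\rho_l(t)>\rho_l(0)$ for large $L$. So A2 holds with $\beta=0$.

The loss $l$ equals $L$ outside a compact set and is a positive multiple of $|x|^2$ near zero. Multiplying it by a constant completes the proof of (a).

(b) Let $R_s(e)$ be the radial function of $\{l\le s\}$. It is positive and finite for $0<s<l(\infty)$. By the heat equation,
$$\frac d{da}E\,l(a(\beta+G))\Big|_{a=1}=\beta\cdot\nabla\rho(\beta)+\Delta\rho(\beta)=\Delta\rho(\beta).$$
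Write $l=\int_0^\infty\mathbf 1\{l>s\}\,ds$. Each level contributes a nondecreasing function of $a$. Polar coordinates and Fatou's lemma bound the derivative below by
$$\int_0^{l(\infty)}\int_{|e|=1}R_s(e)^d\,\phi(R_s(e)e-\beta)\,de\,ds>0.$$

(c) Let $v$ be a unit vector. If $l$ is symmetric, then $\beta=0$ and
$$\partial_v^2\rho(0)=\int_0^\infty E\big[1-(v\cdot G)^2;\ l(G)\le s\big]\,ds.$$
The function $q_s(u)=P(l(G)\le s\mid v\cdot G=u)$ is even, and it is log-concave by Prékopa's theorem. Hence it is nonincreasing in $|u|$. The integrand equals
$$\int(1-u^2)\{q_s(u)-q_s(1)\}\phi(u)\,du\ge0.$$
It is positive for $0<s<l(\infty)$, since $q_s$ then has bounded support and positive integral.

If $l$ is convex, $\partial_v^2l$ is a nonnegative measure. It cannot vanish, since $l$ would then be zero along the line through $v$, contrary to A2. Its Gaussian convolution is therefore positive. □

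**Corollary 3.1.** *(a) For every $d$ there is a continuous bowl-shaped loss $l$, equal to $|x|^2$ near zero and constant outside a compact set, with the following properties.*

* *If $X\sim N(h,I_d)$, then $X$ is admissible and uniquely minimax for the loss $l(S-h)$.*
* *In every $d$-dimensional LAN model, and in Example 2.2, every locally asymptotically minimax sequence satisfies $\delta_n^{-1}(T_n-\theta_0)-W_n^{-1}Z_n\to0$ in probability.*

*(b) Let $d\ge3$, and let $l$ be bowl-shaped and satisfy A1 and A2. The conclusion of Theorem 3.1(b) holds if $l$ is symmetric, if $l$ is convex, or if $W$ has a Lebesgue density on the symmetric matrices.*

*Proof.* For (a), take the type $(1,d,\dots,d)$ in Theorem 3.2(a). Then $d_*=1+(d-1)/d<2$, and Theorem 3.1(a) applies.

The first two cases of (b) follow from Theorem 3.2(c). In the third, take
$$B_\varepsilon=D_\varepsilon=\varepsilon^{1/2}I,\qquad M_0=A,\qquad\lambda=d/2,\qquad Q(t)=\tfrac12t\cdot\nabla^2\rho(\beta)t.$$
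Then (2.5) and (2.6) hold with $k=1$. The Hessian is nonzero by Theorem 3.2(b), and $A$ has a density, so (3.4) holds. The proof of Lemma 3.2 did not use positivity of $Q$, and therefore applies. □

**Example 3.1.** The function $l(x)=(|x|^2-d-2)^2$ is not bowl-shaped, but it illustrates Theorem 3.1 explicitly. We have
$$\rho(t)=|t|^4+2d+4,$$
so $d_*=d/2$. Under this loss, $X\sim N(h,I_d)$ is admissible if and only if $d\le4$.

**Example 3.2.** Take $d=3$ and a loss of type $(1,2,2)$ from Theorem 3.2(a), and assume $E\|W^{-1}\|^2<\infty$. If the line spanned by $W^{-1/2}e_1$ is nonrandom, then $d_*=2$. Otherwise $d_*\ge5/2$. Thus Hájek's uniqueness property holds exactly when that line is nonrandom.

## 4. Concluding remarks

For symmetric or convex bowl-shaped losses, the Gaussian average has positive curvature in every direction at its minimum. This is what puts the Stein threshold at three. Without symmetry or convexity, curvature is guaranteed in only one direction, and the other directions can contribute arbitrarily little to $d_*$. Random information can spread that one direction over the whole parameter space and restore the Stein effect.

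The losses of Corollary 3.1(a) are specially constructed and are not proposed for practical use. They show that the Stein effect does not follow from normality, dimension and the bowl shape of the loss alone.

Theorem 3.1 does not cover minima that violate A3, such as those lying in a sufficiently flat curved valley. We also do not know whether A4 can be removed from part (b). Settling these two points would give a criterion, under LAN, for every loss satisfying A1 and A2.
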